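# The $k$-PDTM on rough shapes: the sharp exponent for approximating convex functions on sets of low dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-PDTM of Brécheteau and Levrard approximates the distance to a measure (DTM) by a power distance with $k$ centers. For regular measures on smooth $s$-dimensional manifolds, its error is $O(k^{-2/s})$ in any ambient dimension $d$. We determine what remains of this rate when the support is only assumed to have covering numbers $O(r^{-s})$. For integer $s$ and a fixed mass parameter in $(0,1)$, the worst-case error has exact order $k^{-1/\alpha}$, where
$$\alpha=\sum_{i=1}^{d}2^{-\lceil i/s\rceil}.$$
Every additional ambient dimension therefore slows the rate. For $s<d$, the exponent is attained, up to logarithms, by a single measure (with an atom) on a closed $C^1$ submanifold.

The underlying result is a sharp form of the Dudley–Bronshtein theorem on such sets. A Lipschitz convex function is approximated on them within $\varepsilon$ by $O(\varepsilon^{-\alpha})$ tangent planes, and this order cannot be improved. For non-integer $s$ we find the order up to one logarithm. For integer $s$ we deduce the worst-case metric entropy of convex functions and the minimax rate of convex regression. When moreover $\alpha>2$, we obtain the exact worst-case rate of the empirical quadratic transport cost between boundedly supported measures, one of which is $s$-dimensional.

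## 1 Introduction

### 1.1 Background on coresets and intrinsic dimension

The distance to a measure $d_{P,h}$ was introduced in [8] to make geometric inference robust to outliers. It is a power distance with a very large number of centers, so one looks for approximations with few of them. The constructions of [13, 7] use one center per data point. Mérigot [19] gave lower bounds in high dimension.

Brécheteau and Levrard [4] proposed to keep $k$ centers, chosen to minimize the excess of the squared power distance over $d_{P,h}^2$ in $L_1(P)$. Call this minimal excess $\Delta_k(P,h)$. They proved that $\Delta_k=O(k^{-2/s})$ when $P$ has a density bounded above and below on an $s$-dimensional $C^2$ manifold and $h$ is small [4, Corollary 20]. They stress that the ambient dimension plays no role in this bound, which is the reason to hope for small coresets.

However, the DTM is meant for general compact sets. The usual hypothesis is the *standard assumption* $P(B(x,r))\ge cr^s$ on the support, which bounds covering numbers and gives no smoothness. We ask whether the intrinsic dimension alone still controls the size of the coreset.

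The function $\|x\|^2-d^2_{P,h}(x)$ is convex, and choosing centers amounts to choosing tangent planes. So the question is an instance of a basic one. *How many tangent planes are needed to approximate a Lipschitz convex function within $\varepsilon$ on an $s$-dimensional subset of $\mathbb R^d$?*

On a full ball the answer is $\varepsilon^{-d/2}$, by Dudley [11] and Bronshtein–Ivanov [6]. The same exponent governs the entropy of convex functions [5]. A net gives $\varepsilon^{-s}$, and a $C^2$ parametrization gives $\varepsilon^{-s/2}$. Exact asymptotics in the smooth full-dimensional setting are studied in [3]. For general sets, I know of no earlier bound on the exponent other than $s/2\le\alpha\le\min(s,d/2)$.

The same gap appears in statistical optimal transport.

- For $d>4$, the squared distance $W_2^2(\mu,\nu)$ is estimated by its empirical version at rate $n^{-2/d}$ [9, 18].
- For $\mu=\nu$, covering numbers suffice to replace $d$ by an intrinsic dimension [26].
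- For $\mu\ne\nu$, Hundrieser, Staudt and Munk [14] showed that the simpler of the two measures controls the rate. For large $s$ they obtain $n^{-2/s}$ under a smooth parametrization, and $n^{-1/s}$ under a covering assumption.

### 1.2 Contribution

We close this gap. For integer $s$, Theorem 4 shows that the exponent is
$$\alpha(s,d)=\underbrace{\tfrac12+\dots+\tfrac12}_{s}+\underbrace{\tfrac14+\dots+\tfrac14}_{s}+\tfrac18+\cdots\qquad(d\text{ terms in all}),\tag{1}$$
with no logarithmic loss. When $s<d$, it lies strictly between $s/2$ and $\min(s,d/2)$. Theorem 9 shows that distances to measures are as hard to approximate as general convex functions. This gives the following worst-case rates for $\Delta_k$.

| Support | Smooth case | Earlier general bound | Sharp general rate |
|---|---|---|---|
| $s=1,\ d=2$ | $k^{-2}$ | $k^{-1}$ | $k^{-4/3}$ |
| $s=1,\ d=3$ | $k^{-2}$ | $k^{-1}$ | $k^{-8/7}$ |
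| $s=2,\ d=3$ | $k^{-1}$ | $k^{-2/3}$ | $k^{-4/5}$ |
| $s=3,\ d=6$ | $k^{-2/3}$ | $k^{-1/3}$ | $k^{-4/9}$ |

The extremal measures are far from uniform, so we treat uniform measures separately in Theorem 10. There the behavior changes near $d=2s$. If $d<2s-2$, every Ahlfors regular measure has the smooth rate $k^{-2/s}$. If $d\ge2s+2$, this rate can fail for the volume measure of a $C^{1,\beta}$ manifold, for any prescribed $\beta<1$ and $h\le1/2$.

The exponent also governs three statistical problems, for integer $s$:

- the entropy of convex functions, and hence convex regression (Theorem 11);
- an error bound for the empirical $k$-PDTM in which no term grows with $k$ (Corollary 12);
- the estimation of $W_2^2$ (Theorem 13). When $\alpha>2$, the plug-in rate is exactly $n^{-1/\alpha}$, and no estimator gains more than a logarithm.

The upper bound attaches to each tangent plane a convex body of positions and a polar body of slopes. Pairing Macbeath regions with polar bodies is an idea from polytope approximation [1, 2]. We count these pairs through Minty's map $(x,y)\mapsto x+y$ [20], a close relative of Dudley's projection argument. The new step is to use the same bodies at each of the scales $\varepsilon^{1-2^{-m}}$, where the volume estimates telescope.

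### 1.3 Organization of the paper

Section 2 restates the $k$-PDTM in terms of convex functions. Section 3 proves the approximation theorem, and Section 4 applies it to the DTM. Section 5 deals with point clouds. The remaining proofs are in the Appendix.

## 2 Some background about the $k$-PDTM

### 2.1 Notation

Let $B$ be the closed unit ball of $\mathbb R^d$. For $0<s\le d$ and $A\ge1$, let $\mathcal M(s,A)$ be the family of compact sets $M\subset B$ that can be covered by at most $Ar^{-s}$ balls of radius $r$, for every $r\in(0,1]$.

The symbols $\lesssim,\gtrsim,\asymp$ and the letters $c,C$ involve constants that depend on $d,s,A$ and, when present, on a Hölder exponent $\beta$. Any other dependence is indicated.

A compact set with covering numbers $O(r^{-s})$ belongs to $\mathcal M(s,1)$ after a homothety. In our examples this only changes constants, and we do it without comment. We write $C^{1,0}=C^1$. Closed manifolds are compact and have no boundary, but need not be connected. The polar of a convex body $K$ is $K^\circ$.

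### 2.2 The DTM as a convex function

Let $P$ be a probability measure on $B$ and let $h\in(0,1)$. By [8, Proposition 3.3],
$$d_{P,h}^2(x)=\min\Big\{\int\|x-u\|^2\,dQ(u)\ :\ Q\text{ a probability measure},\ hQ\le P\Big\}.$$
For a minimizer $P_{x,h}$, the measure $hP_{x,h}$ agrees with $P$ on the open ball of center $x$ and radius $\delta_h(x)$, and vanishes outside the closed ball. The radius $\delta_h$ is a 1-Lipschitz function of $x$.

Write $m(P_{x,h})$ and $v(P_{x,h})$ for the mean and variance of this minimizer. The function
$$\psi_P(x)=\|x\|^2-d^2_{P,h}(x)=\max_Q\int\big(2\langle x,u\rangle-\|u\|^2\big)\,dQ(u)$$
is convex and 2-Lipschitz, and $2m(P_{t,h})\in\partial\psi_P(t)$. If $\ell_t$ is the corresponding tangent affine function, then
$$\|x-m(P_{t,h})\|^2+v(P_{t,h})-d^2_{P,h}(x)=\psi_P(x)-\ell_t(x).$$
The error of the $k$-PDTM $d_{P,h,k}$ of [4] is therefore
$$\Delta_k(P,h)=\inf_{t_1,\dots,t_k}\int\big(\psi_P-\max_i\ell_{t_i}\big)\,dP .$$

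Our lower bounds apply to arbitrary affine minorants, hence to every $k$-power distance lying above the DTM. They use the midpoint gap
$$J_\psi(x,x')=\psi(x)+\psi(x')-2\psi\big(\tfrac{x+x'}2\big).$$
It is linear in $\psi$, and nonnegative when $\psi$ is convex.

**Lemma 1.** *Let $\psi$ be convex. Let $\Pi_1,\dots,\Pi_N$ be sets such that $J_\psi(x,x')\ge2\eta$ whenever $x$ and $x'$ lie in different sets. If $\varphi\le\psi$ is a maximum of $k$ affine functions, then $\psi-\varphi\ge\eta$ throughout at least $N-k$ of the sets.*

*Proof.* If $\ell\le\psi$ is affine, then $(\psi-\ell)(x)+(\psi-\ell)(x')\ge J_\psi(x,x')$. Hence $\{\psi-\ell<\eta\}$ meets at most one of the sets. ∎

## 3 Convex functions on sets of dimension $s$

### 3.1 The exponent

**Definition 2.** For real $s\in(0,d]$, set
$$\alpha=\alpha(s,d)=\max_{a\in[0,1/2]^d}\ \min_{t\in[0,1]}\Big[s(1-t)+\sum_{j=1}^d\min\big(a_j,(t-a_j)_+\big)\Big].\tag{2}$$

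For integer $s$ this equals (1). Indeed, we prove matching upper and lower exponents for the same quantity with each of the two expressions.

The central estimate is a packing bound.

**Theorem 3.** *Let $M\in\mathcal M(s,A)$ and $\varepsilon\in(0,1]$, and let $\psi:\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz. Suppose that $x_1,\dots,x_N\in M$ and $y_i\in\partial\psi(x_i)$ satisfy*
$$\langle x_i-x_j,y_i-y_j\rangle\ge\varepsilon\qquad(i\ne j).\tag{3}$$
*Then $N\lesssim\varepsilon^{-\alpha}$ if $s$ is an integer, and $N\lesssim\varepsilon^{-\alpha}\log(2/\varepsilon)$ in general.*

**Theorem 4.** *Let $\varepsilon\in(0,1]$.*

1. *Let $M\in\mathcal M(s,A)$, and let $\psi$ be convex and 1-Lipschitz. There is a maximum $\varphi$ of $k$ affine functions, tangent to $\psi$ at points of $M$, such that $0\le\psi-\varphi\le\varepsilon$ on $M$. Here $k\lesssim\varepsilon^{-\alpha}$ if $s$ is an integer, and $k\lesssim\varepsilon^{-\alpha}\log(2/\varepsilon)$ in general.*
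2. *For every real $s\in(0,d]$, there are such $M$ and $\psi$ for which any maximum of affine minorants with this accuracy has $k\gtrsim\varepsilon^{-\alpha}$ terms.*

*Proof of Theorem 4(1).* Fix any selection $y(x)\in\partial\psi(x)$. Take a maximal family of points of $M$ satisfying (3), and let $\ell_i$ be their tangent affine functions. By maximality, every $x\in M$ has an index $i$ with
$$\psi(x)-\ell_i(x)\le\langle x-x_i,y(x)-y_i\rangle<\varepsilon .$$
Theorem 3 bounds the size of the family. ∎

On a finite set, this family is found by one greedy pass, without knowing $s$ or $A$.

### 3.2 Proof of the packing bound

Put $\delta=\varepsilon/32$ and $g_i(x)=\psi(x)-\psi(x_i)-\langle y_i,x-x_i\rangle$. Each $g_i$ is convex, nonnegative and 2-Lipschitz. Condition (3) reads $g_i(x_j)+g_j(x_i)\ge\varepsilon$. Define
$$K_i=\{u\in B: g_i(x_i+u)\le\delta\},\qquad U_i=\tfrac12(K_i\cap-K_i),\qquad V_i=\tfrac\delta2K_i^\circ .$$
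Since $K_i\supset\frac\delta2B$, we have $V_i\subset B$.

The first lemma says that monotonicity survives when each pair $(x_i,y_i)$ is thickened by $U_i\times V_i$.

**Lemma 5.** *Let $i\ne j$. If $x\in x_i+U_i$, $y\in y_i+V_i$, $x'\in x_j+U_j$ and $y'\in y_j+V_j$, then $\langle x'-x,y'-y\rangle>0$.*

*Proof.* Write $x=x_i+u$, $y=y_i+v$ and $y'=y_j+v'$.

By convexity and $g_i(x_i)=0$, every vector $z$ lies in $\lambda K_i$ with $\lambda=\max(1,\|z\|,g_i(x_i+z)/\delta)$. Apply this to $z=x'-x_i$, whose norm is at most 3. We get
$$\langle v,x'-x_i\rangle\le\tfrac12g_i(x')+\tfrac32\delta .$$
Also $-\langle v,u\rangle\le\delta/4$, because $-2u\in K_i$. Adding, and arguing symmetrically for $v'$,
$$\langle v,x'-x\rangle\le\tfrac12g_i(x')+2\delta,\qquad\langle v',x-x'\rangle\le\tfrac12g_j(x)+2\delta .$$

The function $g_i-g_j$ is affine with slope $y_j-y_i$, and $g_i(x),g_j(x')\le\delta$. Hence
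$$\langle y_j-y_i,x'-x\rangle\ge g_i(x')+g_j(x)-2\delta .$$
Together, these inequalities give
$$\langle y'-y,x'-x\rangle\ge\tfrac12\big(g_i(x')+g_j(x)\big)-6\delta .$$

Finally, $x$ is the midpoint of $x_i$ and $x_i+2u$, and $g_j-g_i\ge-\delta$ at the latter point. So
$$g_j(x)\ge(g_j-g_i)(x)\ge\tfrac12\big(g_j(x_i)-\delta\big).$$
The same holds for $g_i(x')$, and therefore $g_i(x')+g_j(x)\ge\varepsilon/2-\delta=15\delta$. The inner product is at least $\frac32\delta$. ∎

For $r\in[\varepsilon,1]$, consider the convex bodies
$$Z_i(r)=\frac{x_i+(U_i\cap rB)}r+y_i+V_i .$$

**Lemma 6.** *For each $i$ there are numbers $\lambda_{i1},\dots,\lambda_{id}\in[\varepsilon,1]$ such that, for all $r\in[\varepsilon,1]$,*
$$\operatorname{vol}Z_i(r)\gtrsim\prod_{j=1}^d\max\Big(\min\big(\tfrac{\lambda_{ij}}r,1\big),\tfrac{\varepsilon}{\lambda_{ij}}\Big).\tag{4}$$
*Moreover, for all such $r$,*
$$\sum_{i=1}^Nr^s\operatorname{vol}Z_i(r)\lesssim1 .\tag{5}$$

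*Proof.* If $x/r+y=x'/r+y'$, then $\langle x'-x,y'-y\rangle\le0$. By Lemma 5, the bodies $Z_i(r)$ are therefore pairwise disjoint. If $x_i$ lies in a ball $B(p,r)$, then $Z_i(r)\subset B(p/r,4)$. Covering $M$ by $Ar^{-s}$ such balls proves (5).

For (4), drop the index $i$. By John's theorem there is a centered ellipsoid $E$ with
$$E\subset K\cap-K\subset\sqrt d\,E .$$
Its semi-axes $\lambda_j$ lie in $[c\varepsilon,1]$. The difference body $Z-Z$ contains $(U\cap rB)/r$. It also contains
$$V-V\supset\tfrac\delta2\operatorname{conv}(K^\circ\cup-K^\circ)=\tfrac\delta2(K\cap-K)^\circ\supset\tfrac{\delta}{2\sqrt d}E^\circ .$$
So along the $j$-th axis of $E$, the body $Z-Z$ contains a centered segment whose length is at least a constant times the $j$-th factor in (4). It contains the convex hull of these orthogonal segments.

The Rogers–Shephard inequality $\operatorname{vol}(Z-Z)\le\binom{2d}d\operatorname{vol}Z$ now gives (4); see [23] for this inequality and for John's theorem. Replacing $\lambda_j$ by $\max(\lambda_j,\varepsilon)$ only changes the constant. ∎

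*Proof of Theorem 3 for integer $s$, with the exponent (1).* Fix $i$, and set
$$\Phi(r)=\prod_j\min(\lambda_{ij}/r,1).$$
Let $r\in[\varepsilon,1]$ and $r'=\sqrt{\varepsilon r}\le r$. The ratio $\min(\lambda/r,1)/\min(\lambda/r',1)^2$ equals $\min(\lambda/r,1)$ if $\lambda\ge r'$, and equals $\varepsilon/\lambda$ otherwise. Hence (4) gives
$$\operatorname{vol}Z_i(r)\gtrsim\frac{\Phi(r)}{\Phi(\sqrt{\varepsilon r})^2}.\tag{6}$$

Take $r_m=\varepsilon^{1-2^{-m}}$, so that $r_0=1$ and $r_{m+1}=\sqrt{\varepsilon r_m}$. Write $z_m=\operatorname{vol}Z_i(r_m)$ and $q=\lfloor d/s\rfloor$. By (6), the following product telescopes:
$$z_0^2\prod_{m=1}^qz_m^{2^m}\ \gtrsim\ \Big(\frac{\Phi(r_0)}{\Phi(r_1)}\Big)^2\,\Phi(r_{q+1})^{-2^{q+1}}\ \ge\ \varepsilon^d .$$
The last step uses $\Phi\le1$ and $\Phi(r_0)/\Phi(r_1)\ge(r_1/r_0)^d=\varepsilon^{d/2}$.

Define weights $p_0=2^{-q}$ and $p_m=2^{m-q-1}$ for $1\le m\le q$. They sum to one, and $\sum_mp_m2^{-m}=(q+2)2^{-q-1}$. By the arithmetic–geometric mean inequality,
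$$\sum_{m=0}^qp_m\,r_m^sz_m\ \ge\ \prod_{m=0}^q(r_m^sz_m)^{p_m}\ \gtrsim\ \varepsilon^{\,s-((q+2)s-d)2^{-q-1}} .$$
The exponent equals $s(1-2^{-q})+(d-qs)2^{-q-1}$, which is (1). Summing over $i$ and using (5) gives $N\varepsilon^\alpha\lesssim1$. ∎

*Proof of Theorem 3 for real $s$, with the exponent (2).* Write $\lambda_{ij}=\varepsilon^{1-a_j}$ and $r=\varepsilon^{1-t}$, with $a_j,t\in[0,1]$. Then (4) says that $r^s\operatorname{vol}Z_i(r)$ is at least a constant times $\varepsilon$ raised to the bracket in (2).

Replacing $a_j$ by $\min(a_j,1/2)$ does not decrease this bracket. So for each $i$, some $t$ makes it at most $\alpha$. Rounding $r$ up to a power of two changes the right-hand side of (4) by a bounded factor.

Thus each $i$ has a dyadic $r\in[\varepsilon,1]$ with $r^s\operatorname{vol}Z_i(r)\gtrsim\varepsilon^\alpha$. Sum (5) over the $O(\log(2/\varepsilon))$ dyadic values. ∎

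### 3.3 Wrinkled graphs

The extremal sets spend each new block of $s$ coordinates on a finer scale of oscillation. Let $s$ be an integer, let $\beta\in[0,1)$, and put
$$\theta=\frac{1-\beta}2,\qquad\alpha_\beta(s,d)=\frac12\sum_{i=0}^{d-1}\theta^{\lfloor i/s\rfloor}.$$
Thus $\alpha_0$ is the exponent (1).

Index the coordinates by $0,\dots,d-1$. For positive weights $w_i$, define
$$\|x\|_w^2=\sum_i\frac{x_i^2}{w_i},\qquad R_w=\prod_i[0,w_i],\qquad\psi_w(x)=\sum_i\frac1{w_i}\int_0^{w_i}(x_i-\tau)_+\,d\tau .$$
The function $\psi_w$ is convex and $\sqrt d$-Lipschitz. On $R_w$ it equals $\frac12\|x\|_w^2$, so
$$J_{\psi_w}(x,x')=\tfrac14\|x-x'\|_w^2\qquad(x,x'\in R_w).\tag{7}$$

**Lemma 7.** *Let $\varepsilon\in(0,1]$ and $w_i=\varepsilon^{1-\theta^{\lfloor i/s\rfloor}}$. There is a smooth map $G:\mathbb R^s\to\mathbb R^{d-s}$ with $\|G\|_{C^{1,\beta}}\lesssim1$ whose graph contains $N\asymp\varepsilon^{-\alpha_\beta(s,d)}$ patches with the following properties.*

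1. *Each patch lies in $R_w$. It is the graph of $G$ over a box in $[0,\frac12]^s$ of volume $\asymp1/N$.*
2. *Points in different patches satisfy $\|x-x'\|_w^2\ge\varepsilon/64$.*
3. *Each patch contains two points with $\|x-x'\|_w^2=\varepsilon/256$.*

*Proof.* Let $n_m=\lceil\varepsilon^{-\theta^m/2}\rceil$, $l_0=1$ and $l_{m+1}=l_m/(2n_m)$. Write each index as $i=ms+a$ with $0\le a<s$. Since $2(1-\theta)=1+\beta$, we have $w_i\asymp l_m^{1+\beta}$.

Fix a smooth 1-periodic function $\phi$ with $\phi(\tau)=\tau$ on $[0,\frac12]$. For $i\ge s$, let the $i$-th coordinate of the graph over $t$ be $w_i\phi(t_a/l_m)$. The $C^{1,\beta}$ norm of this map is bounded.

Choose a digit $b_i\in\{0,\dots,n_m-1\}$ for every $i$. There are $N=\prod_in_{\lfloor i/s\rfloor}\asymp\varepsilon^{-\alpha_\beta}$ choices. Let $m_a$ be the largest $m$ with $ms+a<d$. The patch with digits $b$ lies over the box
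$$t_a\in\sum_{m\le m_a}b_{ms+a}\,l_{m+1}+\big[0,\tfrac14l_{m_a+1}\big],\qquad0\le a<s,$$
whose volume is $4^{-s}2^{-d}/N$.

By downward induction on $m$, the fractional part of $t_a/l_m$ equals $(b_i+\xi_i)/(2n_m)$ for some $\xi_i\in[0,\frac12)$. In particular it is less than $\frac12$. So on the patch, for every $i$, including $i<s$,
$$x_i=w_i\,\frac{b_i+\xi_i}{2n_m}.$$
This proves (1).

If two patches differ in the digit $b_i$, their points satisfy $|x_i-x_i'|\ge w_i/(4n_m)$. Since $w_i/n_m^2\ge\varepsilon/4$, we get (2).

Within one patch, the last coordinate ranges over an interval of length $w_i/(8n_m)$. The patch is connected, so (3) follows. ∎

For integer $s$, Theorem 4(2) follows from Lemma 7 with $\beta=0$, identity (7) and Lemma 1. One takes for $M$ the graph over $[0,1]^s$, takes $\psi=\psi_w/\sqrt d$, and changes $\varepsilon$ by a constant factor. Real $s$ is treated in Appendix A.1.

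As $d\to\infty$, the exponent $\alpha_\beta(s,d)$ tends to $s/(1+\beta)$. Hence the next bound has the best exponent valid in all ambient dimensions. Its entropy counterpart is in [14].

**Proposition 8.** *Let $\beta\in(0,1]$, and let $M\subset B$ be a closed $s$-dimensional $C^{1,\beta}$ submanifold. Then Theorems 3 and 4(1) hold with the bound $C_M\,\varepsilon^{-s/(1+\beta)}$.*

The proof is in Appendix A.2. For $0<\beta<1$ and fixed $d>s$, I do not know whether $\alpha_\beta(s,d)$ is the exact exponent.

## 4 Proximity of the $k$-PDTM to the DTM

### 4.1 General measures

**Theorem 9.** *Let $s\in\{1,\dots,d\}$ and $h\in(0,1)$.*

1. *If $P$ is supported on $M\in\mathcal M(s,A)$, then for every $k$ there are $t_1,\dots,t_k\in M$ with*
$$\sup_{x\in M}\Big[\min_i\big(\|x-m(P_{t_i,h})\|^2+v(P_{t_i,h})\big)-d^2_{P,h}(x)\Big]\lesssim k^{-1/\alpha}.$$
*In particular $\Delta_k(P,h)\lesssim k^{-1/\alpha}$. The constant does not depend on $h$.*
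2. *For every $k$, some such $P$ satisfies $\Delta_k(P,h)\ge c_h\,k^{-1/\alpha}$.*
3. *If $s<d$, there is a measure $P$ whose support is a closed $s$-dimensional $C^1$ submanifold, which satisfies the standard assumption, and for which*
$$\Delta_k(P,h)\ge c_h\,k^{-1/\alpha}(\log2k)^{-2s-8}\qquad\text{for all }k\ge1 .$$

Part (1) is Theorem 4 applied to $\psi_P/2$, with the selection $y(x)=m(P_{x,h})$. For the other parts, we give $P$ an atom that lies on the boundary of every ball defining the DTM. The function $\psi_P$ then becomes a positive combination of hinge functions, as $\psi_w$ is. The details are in Appendix B.1.

### 4.2 Uniform measures

A measure is *Ahlfors $s$-regular* if $P(B(x,r))$ is bounded above and below by constant multiples of $r^s$, for all $x$ in its support and all $r\le1$.

**Theorem 10.**

1. *Let $P$ be Ahlfors $s$-regular on $B$, with $s$ real and $d<2s-2$. Then $\Delta_k(P,h)\le C_{P,h}\,k^{-2/s}$ for all $h\in(0,1)$ and $k\ge1$.*
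2. *Let $s$ be an integer with $d\ge2s+2$, and put $q=\lfloor d/(s+1)\rfloor$. For every $\beta\in[0,1)$ and $h\in(0,\frac12]$, there is a closed $s$-dimensional $C^{1,\beta}$ submanifold of $\mathbb R^d$ whose normalized volume measure satisfies*
$$\Delta_k(P,h)\ge c_h\,k^{-1/\alpha_\beta(s,qs)}(\log2k)^{-2s-8}\qquad\text{for all }k\ge1 .$$
*Here $\alpha_\beta(s,qs)>s/2$.*

The proofs are in Appendices B.2 and B.3. Part (1) bounds the mass of thin annuli, as in Falconer's distance problem [12]. Part (2) uses spheres in orthogonal subspaces, as in Lenz's construction for unit distances.

The manifold in (2) is disconnected and depends on $h$. The range $2s-2\le d<2s+2$ is left open.

## 5 Estimation from point clouds

In this section $s$ is an integer and $n\ge2$. Put
$$\rho_n=\begin{cases}n^{-1/2}&\text{if }\alpha<2,\\ n^{-1/2}\log n&\text{if }\alpha=2,\\ n^{-1/\alpha}&\text{if }\alpha>2.\end{cases}$$
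Let $\mathcal P(s,A)$ be the set of probability measures whose support belongs to $\mathcal M(s,A)$. The proofs for this section are in Appendix C.

### 5.1 Entropy and convex regression

Let $\mathcal F$ be the class of convex 1-Lipschitz functions on $\mathbb R^d$ with $|f(0)|\le1$. Write $\mathcal N$ for covering numbers.

**Theorem 11.** *For all sufficiently small $\varepsilon>0$,*
$$\sup_{\mu\in\mathcal P(s,A)}\log\mathcal N(\mathcal F,\varepsilon,L_2(\mu))\asymp\varepsilon^{-\alpha}.$$
*Suppose we observe $n$ independent pairs $(X_i,f(X_i)+\xi_i)$, where $X_i$ has a known law $\mu$ and $\xi_i$ is an independent standard Gaussian variable. Then*
$$\sup_{\mu\in\mathcal P(s,A)}\ \inf_{\hat f}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f-f\|^2_{L_2(\mu)}\asymp n^{-2/(2+\alpha)}.$$

### 5.2 The empirical $k$-PDTM

The estimation bound of [4, Theorem 24] contains a term of order $\sqrt{k/n}$. The entropy bound gives an estimate that does not deteriorate as $k$ grows.

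**Corollary 12.** *Let $Y_1,\dots,Y_n$ be a sample from $P\in\mathcal P(s,A)$. Let $X_1,\dots,X_n\in B$ be any random points with $\mathbb E\,\frac1n\sum_i\|X_i-Y_i\|\le\sigma$, and let $Q_n$ be their empirical measure. For all $k\ge1$ and $h\in(0,1)$,*
$$\mathbb E\int\big|d^2_{Q_n,h,k}-d^2_{P,h}\big|\,dP\ \lesssim\ k^{-1/\alpha}+\rho_n+\frac{\sigma+n^{-1/2}}h .$$

### 5.3 The empirical Wasserstein distance

**Theorem 13.** *Let $\mu$ range over $\mathcal P(s,A)$, and let $\nu$ range over all probability measures on $B$. Let $\mu_n,\nu_n$ be the empirical measures of independent $n$-samples. Then*
$$\sup_{\mu,\nu}\ \mathbb E\big|W_2^2(\mu_n,\nu_n)-W_2^2(\mu,\nu)\big|\lesssim\rho_n .$$
*If $\alpha>2$, the left-hand side is $\asymp n^{-1/\alpha}$. In that case, for large $n$, every estimator of $W_2^2(\mu,\nu)$ has worst-case mean absolute error $\gtrsim n^{-1/\alpha}/\log n$, even if $\nu$ is known.*

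For example, smooth three-dimensional supports give the rate $n^{-1/2}$ in any ambient dimension [14]. General three-dimensional supports still give $n^{-1/2}$ in $\mathbb R^4$, but only $n^{-4/9}$ in $\mathbb R^6$.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Theorem 4(2) for real $s$

It suffices to treat $\varepsilon=2^{-L}$. Let $a$ attain the maximum in (2). Put $A_j=\lfloor a_jL\rfloor$ and $w_j=2^{2A_j-L}\le1$.

Consider the points whose $j$-th coordinate has nonzero binary digits only at positions in $(L-2A_j,L-A_j]$. They lie in $R_w$. Two distinct ones satisfy $\|x-x'\|_w^2\ge\varepsilon$.

Let $e_l$ be the number of coordinates that have a free digit at position $l$. Define
$$C_0=0,\qquad C_l=\min(C_{l-1}+e_l,\lfloor sl\rfloor).$$
At position $l$, keep $C_l-C_{l-1}$ digits free and set the others to zero. The resulting set $M$ meets at most $2^{sl}$ half-open dyadic cubes of side $2^{-l}$, for every $l$. It has $2^{C_L}$ points, where
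$$C_L=\min_{0\le l\le L}\Big(\lfloor sl\rfloor+\sum_j\min\big(A_j,(L-l-A_j)_+\big)\Big)\ge\alpha L-O(1).$$
Conclude with (7) and Lemma 1. ∎

### A.2 Proof of Proposition 8

Cover $M$ by finitely many sets $X([0,1]^s)$, with $X\in C^{1,\beta}(\mathbb R^s,\mathbb R^d)$. It suffices to count the points $x_i=X(t_i)$ in one of them.

Mollify $X$ at scale $l=c_M\varepsilon^{1/(1+\beta)}$. This gives a map $\tilde X$ with $\|X-\tilde X\|_\infty\le\varepsilon/8$ and $\|D^2\tilde X\|_\infty\le L$, where $L=C_Ml^{\beta-1}\ge1$.

Put $p_i=D\tilde X(t_i)^Ty_i$. By (3) and Taylor's formula,
$$\langle t_i-t_j,\ p_i-p_j+L(t_i-t_j)\rangle\ge\varepsilon/2 .$$
Since $\|a+b\|^2\ge4\langle a,b\rangle$, the points $p_i+2Lt_i$ are $\sqrt{2L\varepsilon}$-separated. They lie in a ball of $\mathbb R^s$ of radius $C_ML$. Their number is therefore at most $C_M(L/\varepsilon)^{s/2}\le C_M'\varepsilon^{-s/(1+\beta)}$. The approximation statement follows as in Theorem 4(1). ∎

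## B Proofs for Section 4

### B.1 Proof of Theorem 9(2) and (3)

**Hinge functions as distances to measures.** Let $u_0=(-3,\dots,-3)$ and $\kappa=\min(h,1-h)$. For a probability measure $\nu$, put $P=(1-\kappa)\delta_{u_0}+\kappa\nu$.

For every $x$, the open ball of center $x$ and radius $\|x-u_0\|$ has mass at most $h$. The atom alone has mass at least $h$. So a minimizing submeasure takes the open ball and completes its mass at $u_0$. Hence
$$\psi_P(x)=\text{affine}+\frac\kappa h\int\big(\|x-u_0\|^2-\|x-u\|^2\big)_+\,d\nu(u).\tag{8}$$

For $\tau\in[-1,1]$, let $u_{i,\tau}=u_0+2(\tau+3)e_i$. At this point the integrand in (8) equals $4(\tau+3)(x_i-\tau)_+$. The points $u_{i,\tau}$ form $d$ disjoint segments.

**Part (2).** Apply Lemma 7 with $\beta=0$ and $\varepsilon=ck^{-1/\alpha}$, where $c$ is small enough that $N\ge2k$. Let $\nu'$ be the law of $u_{i,\tau}$, with $i$ uniform and $\tau$ uniform on $[0,w_i]$. Let $\nu''$ be uniform on a set containing one point from each patch. Take $\nu=(\nu'+\nu'')/2$.

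The support of $P$ lies in the union of a Lipschitz graph, $d$ segments and a point. Its covering numbers are therefore $O(r^{-s})$.

By (8), the function $\psi_P-c_h\psi_w$ is convex for some $c_h>0$. So $J_{\psi_P}\ge c_h'\varepsilon$ between different patches. By Lemma 1, any $k$ affine minorants leave an error of at least $c_h'\varepsilon/2$ on a set of $P$-measure at least $\kappa/4$.

**Placing all scales on one manifold.** Let $G_n:\mathbb R^s\to\mathbb R^{d-s}$, $n\ge1$, be smooth maps that are uniformly bounded in $C^{1,\beta}$.

Take a smooth embedded $s$-sphere in $\mathbb R^{s+1}\subset\mathbb R^d$, inside the open ball of radius $1/10$. Choose it to contain a flat disc $\{(t,e)\}$, where $e=(\frac1{20},0,\dots,0)\in\mathbb R^{d-s}$.

For a small $c>0$, choose disjoint cubes $p_n+cn^{-2}[-1,1]^s$ in a compact subset of the interior of this disc. Let $\chi$ be a smooth cutoff, supported in $(-1,1)^s$ and equal to 1 on $[0,\frac12]^s$. Replace the disc by the graph of
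$$t\longmapsto e+\sum_{n\ge1}cn^{-6}\,(\chi G_n)\Big(\frac{t-p_n}{cn^{-2}}\Big).$$

The $n$-th term has $C^{1,\beta}$ norm $O(n^{-2})$, and the total displacement is $O(c)$. We thus obtain a closed embedded $C^{1,\beta}$ manifold $\Sigma\subset\frac1{10}B$. It contains the image of the graph of $G_n$ over $[0,\frac12]^s$ under
$$T_n(t,y)=(p_n+cn^{-2}t,\ e+cn^{-6}y).$$

**Part (3).** Let $G_n$ be given by Lemma 7 with $\beta=0$ and $\varepsilon=2^{-n}$. It has $N_n\asymp2^{n\alpha}$ patches, and the image of each under $T_n$ has $s$-volume $\gtrsim n^{-2s}/N_n$.

Let $M$ be the disjoint union of $\Sigma$ and $d+1$ smooth embedded $s$-spheres. One of these passes through $u_0$. Each of the others contains one of the $d$ segments.

Let $\nu_n$ be the law of $u_{i,\tau}$, with $i$ uniform and $\tau$ uniform on the $i$-th side of the box $T_n(R_w)$. Take
$$\nu=\frac12\,\frac{\operatorname{vol}_M}{\operatorname{vol}(M)}+\frac3{\pi^2}\sum_{n\ge1}n^{-2}\nu_n .$$
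Then $P$ has support $M$ and satisfies the standard assumption.

By (8), the function $\psi_P-c_hn^{-8}\,\psi_w\circ T_n^{-1}$ is convex for each $n$. Hence $J_{\psi_P}\ge c_h'n^{-8}2^{-n}$ between different patches of generation $n$.

Given $k$, take the least $n$ with $N_n\ge2k$. Then $2^{-n}\asymp k^{-1/\alpha}$ and $n\lesssim\log2k$. Lemma 1 gives $\Delta_k(P,h)\ge c_h''\,n^{-2s-8}2^{-n}$. ∎

### B.2 Proof of Theorem 10(1)

Constants here may depend on $P$ and $h$. The upper mass bound gives $\delta_h(x)\in[\rho_0,2]$ on the support, for some $\rho_0>0$. The lower mass bound gives an $r$-net of the support with at most $k$ points, where $r\asymp k^{-1/s}$. We may assume $r\le\rho_0$.

If $\|x-t\|\le r$, the measures $P_{x,h}$ and $P_{t,h}$ agree outside the annulus $\mathcal A(x,\delta_h(x))$, where
$$\mathcal A(x,\rho)=\{u:\ |\,\|u-x\|-\rho\,|\le2r\}.$$
As in [4, Proposition 18], it follows that
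$$\psi_P(x)-\ell_t(x)\le2r\,\|m(P_{x,h})-m(P_{t,h})\|\le\frac{2r}h\,P\big(\mathcal A(x,\delta_h(x))\big).$$
It therefore suffices to prove
$$\int\sup_{\rho\in[\rho_0,2]}P(\mathcal A(x,\rho))\,dP(x)\lesssim r .\tag{9}$$
We use the $L_2$ argument for spherical maximal functions [24]; see [15] for fractal versions.

Let $\sigma_\rho$ be the uniform probability measure on the sphere of radius $\rho$. Let $\phi\ge0$ be a Schwartz function with $\phi\ge1$ on $3B$, and put $\phi_r=r^{-d}\phi(\cdot/r)$. Then
$$P(\mathcal A(x,\rho))\lesssim rF(x,\rho),\qquad F(\cdot,\rho)=P*\phi_r*\sigma_\rho .$$

Split $F=\sum_\lambda F_\lambda$ into Littlewood–Paley pieces in $x$, with $\lambda=1,2,4,\dots$. The upper mass bound gives $\|P*|\eta_{1/\lambda}|\,\|_\infty\lesssim\lambda^{d-s}$ for every Schwartz function $\eta$. This has two consequences.

- The piece of $P$ at frequency $\lambda$ has bounded $L_1$ norm, so its squared $L_2$ norm is $\lesssim\lambda^{d-s}$.
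- If $H$ has frequencies $O(\lambda)$, then $H=H*\eta_{1/\lambda}$ for a fixed $\eta$. By Cauchy–Schwarz, $\int|H|^2dP\lesssim\lambda^{d-s}\|H\|_2^2$.

At frequency $\lambda$, the Fourier transform of $\sigma_\rho$ is $O(\lambda^{-(d-1)/2})$. Differentiating in $\rho$ costs a factor $\lambda$. Hence, uniformly in $r$ and $\rho$,
$$\int\big(|F_\lambda|^2+\lambda^{-2}|\partial_\rho F_\lambda|^2\big)\,dP\lesssim\lambda^{d+1-2s}.$$
Moreover
$$\sup_\rho|F_\lambda|^2\lesssim\int_{\rho_0}^2\big(\lambda|F_\lambda|^2+\lambda^{-1}|\partial_\rho F_\lambda|^2\big)\,d\rho .$$
Thus $\sup_\rho|F_\lambda|$ has $L_2(P)$ norm $\lesssim\lambda^{(d+2-2s)/2}$. This is summable over dyadic $\lambda$ because $d<2s-2$, and (9) follows. ∎

### B.3 Proof of Theorem 10(2)

We work in a subspace $F_0\oplus\dots\oplus F_{q-1}$ of $\mathbb R^d$, where the $F_m$ are orthogonal copies of $\mathbb R^s\times\mathbb R$.

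Apply Lemma 7 in dimension $qs$ with $\varepsilon=2^{-n}$. Write the points of its graph in blocks $(x^0,\dots,x^{q-1})$ with $x^m\in\mathbb R^s$. Let $\omega_m$ be the common weight of the coordinates in block $m$. Embed this graph by
$$(x^0,\dots,x^{q-1})\longmapsto\big((x^0,0),(x^1,\omega_1),\dots,(x^{q-1},\omega_{q-1})\big).$$
The images are graphs over $x^0$, uniformly bounded in $C^{1,\beta}$. Glue them as in Appendix B.1 to obtain $\Sigma\subset\frac1{10}B$.

Let $\Sigma_m$ be the unit sphere of $F_m$. Let $M$ be the union of $\Sigma$, the spheres $\Sigma_m$, and one distant round $s$-sphere. Since $h\le\frac12$, the volume of the last sphere can be chosen so that
$$\operatorname{vol}(\Sigma)+\tfrac12\sum_m\operatorname{vol}(\Sigma_m)=h\operatorname{vol}(M).$$

Let $\pi_m$ be the orthogonal projection onto $F_m$. Suppose that $\|x\|\le\frac1{10}$ and that every $\pi_mx$ is nonzero. The ball $\{u:\|u\|^2-2\langle x,u\rangle<1\}$ is centered at $x$. It contains $\Sigma$, exactly the hemisphere $\{\langle\pi_mx,u\rangle>0\}$ of each $\Sigma_m$, and no other point of $M$. So its mass is $h$.

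Integrating over this ball, and extending by continuity, gives
$$\psi_P(x)=\text{affine}+c\sum_m\|\pi_mx\|\qquad\text{on }\tfrac1{10}B .$$

The function $\xi\mapsto(\|\xi\|^2+\omega^2)^{1/2}$ has Hessian $\gtrsim\omega^{-1}I$ on $\{\|\xi\|\le C\omega\}$. We use this with $\omega=1/20$ in block 0, and with $\omega=cn^{-6}\omega_m$ in block $m\ge1$. By Lemma 7(2), we get $J_{\psi_P}\gtrsim n^{-6}2^{-n}$ between different patches of generation $n$.

There are $N_n\asymp2^{n\alpha_\beta(s,qs)}$ such patches, each of mass at least $c_hn^{-2s}/N_n$. Conclude by Lemma 1, with the least $n$ such that $N_n\ge2k$. ∎

## C Proofs for Section 5

### C.1 A uniform entropy bound

A class of functions *$\varepsilon$-shatters* points $z_1,\dots,z_N$ if there are levels $b_i$ with the following property. For every $I\subset\{1,\dots,N\}$, some function of the class is at least $b_i+\varepsilon$ at $z_i$ for $i\in I$, and at most $b_i$ at $z_i$ for $i\notin I$.

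We use a theorem of Rudelson and Vershynin [22, Theorem 1.3 and Section 5], in the following form. *If, for every $\varepsilon>0$, each $\varepsilon$-shattered set has at most $V\varepsilon^{-\alpha}$ points, then the class has $L_2(Q)$-entropy at most $C_\alpha V\varepsilon^{-\alpha}$ at every scale $\varepsilon$, for every probability measure $Q$.*

**Lemma 14.** *Let $M\in\mathcal M(s,A)$, with $s$ an integer. For $f\in\mathcal F$ put $f^*(y)=\max_{x\in M}(\langle x,y\rangle-f(x))$. Let $\mathcal G$ be either the class $\mathcal F$ on $M$, or the class $\{f^*:f\in\mathcal F\}$ on $B$. Then for every probability measure $Q$ on the corresponding domain, with empirical measure $Q_n$,*
$$\log\mathcal N(\mathcal G,\varepsilon,L_2(Q))\lesssim\varepsilon^{-\alpha},\qquad\mathbb E\sup_{g\in\mathcal G}\Big|\int g\,d(Q_n-Q)\Big|\lesssim\rho_n .$$

*Proof.* Both classes are uniformly bounded, so it suffices to bound shattered sets for $\varepsilon\le1$. Let $z_1,\dots,z_N$ be $\varepsilon$-shattered.

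Take the function associated with $I=\{i\}$, and a supporting affine function $\ell_i$ of it at $z_i$. Its slope $p_i$ can be chosen in $B$ for the first class, and in $M$ for the second. We have $(\ell_i-\ell_j)(z_i)\ge\varepsilon$ for $j\ne i$, so
$$\langle z_i-z_j,p_i-p_j\rangle\ge2\varepsilon .$$

For the first class, apply Theorem 3 to $\psi=\max_i\ell_i$ and the pairs $(z_i,p_i)$.

For the second, let $\psi(x)=\max_i(\langle x,z_i\rangle-\ell_i(z_i))$. This function is 1-Lipschitz. Also $z_i\in\partial\psi(p_i)$, because $\ell_i(z_j)\le\ell_j(z_j)$ for all $j$. Apply Theorem 3 to the pairs $(p_i,z_i)$.

In both cases $N\lesssim\varepsilon^{-\alpha}$, and the entropy bound follows from [22]. Symmetrization and chaining [10] bound the expected supremum by a constant times
$$\inf_{\tau>0}\Big(\tau+n^{-1/2}\int_\tau^C\varepsilon^{-\alpha/2}\,d\varepsilon\Big)\lesssim\rho_n .\qquad∎$$

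### C.2 Proof of Theorem 11

The upper entropy bound is Lemma 14. For a uniformly bounded class with $L_2(\mu)$-entropy $O(\varepsilon^{-\alpha})$, the minimax squared risk in Gaussian regression is $O(n^{-2/(2+\alpha)})$ by [27].

For the lower bounds, apply Lemma 7 with $\beta=0$. Take one point $x_i$ in each patch, and let $\mu$ be uniform on these $N\asymp\varepsilon^{-\alpha}$ points. Let $\ell_i$ be the tangent to $\psi=\psi_w/\sqrt d$ at $x_i$. For $i\ne j$,
$$\psi(x_j)-\ell_i(x_j)\ge\eta:=\frac{\varepsilon}{128\sqrt d}.$$
So for each $\omega\in\{0,1\}^N$, the convex function $\max_i(\ell_i+\eta\omega_i)$ takes the value $\psi(x_j)+\eta\omega_j$ at $x_j$.

After the usual homothety, $\mathcal F$ thus contains a full cube of side $\asymp\varepsilon$ on these points. The Varshamov–Gilbert lemma gives the lower entropy bound. Assouad's lemma, with $n\varepsilon^2\asymp N$, gives a risk $\gtrsim\varepsilon^2\asymp n^{-2/(2+\alpha)}$. Both lemmas are in [25, Chapter 2]. ∎

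### C.3 Proof of Corollary 12

Let $P_n$ be the empirical measure of the $Y_i$, and put $W=\frac1n\sum_i\|X_i-Y_i\|$. For $x\in B$ and any probability measure $Q$ on $B$,
$$\psi_Q(x)=\min_{a\in[-3,1]}\Big(a+\frac1h\int\big(2\langle x,u\rangle-\|u\|^2-a\big)_+\,dQ(u)\Big).$$
The integrands are Lipschitz in $u$ and in the $d+1$ parameters $(x,a)$. Chaining therefore gives
$$\mathbb E\sup_B|\psi_{Q_n}-\psi_P|\lesssim\frac{\sigma+n^{-1/2}}h .\tag{10}$$

Write $d^2_{Q_n,h,k}=\|\cdot\|^2-\varphi$. Then $\varphi\le\psi_{Q_n}$, and $\varphi$ is convex and 2-Lipschitz.

Theorem 4 provides a maximum $\varphi'$ of $k$ tangents with $\psi_{Q_n}-\varphi'\lesssim k^{-1/\alpha}$ on the support of $P$. The difference $\psi_{Q_n}-\varphi'$ is 4-Lipschitz. By optimality of $\varphi$,
$$\int(\psi_{Q_n}-\varphi)\,dQ_n\le\int(\psi_{Q_n}-\varphi')\,dQ_n\lesssim k^{-1/\alpha}+W .$$

On the left, replacing $Q_n$ by $P$ costs at most $4W+4\sup_{f\in\mathcal F}|\int f\,d(P_n-P)|$. Take expectations, and use Lemma 14 and (10). ∎

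### C.4 Proof of Theorem 13

**Upper bound.** Let $M$ be the support of $\mu$. By Kantorovich duality [17],
$$W_2^2(\mu,\nu)=\int\|x\|^2d\mu+\int\|y\|^2d\nu-2\inf_{f\in\mathcal F}\Big(\int f\,d\mu+\int f^*d\nu\Big).$$
The same formula holds for $\mu_n,\nu_n$. Subtract the two and apply Lemma 14 to both classes. This reduction is the one used in [9, 14].

**Lower bound for the plug-in estimator.** Apply Lemma 7 with $\beta=0$ and $\varepsilon=cn^{-1/\alpha}$, so that $2n\le N\lesssim n$. Put $\psi=\psi_w/\sqrt d$. For points $x_i$ in the patches, put $y_i=\nabla\psi(x_i)\in B$.

Since $\psi$ is quadratic on $R_w$,
$$\|x_i-y_j\|^2=a_i+b_j+d^{-1/2}\|x_i-x_j\|_w^2,$$
where $a_i$ and $b_j$ are bounded. Hence, for probability vectors $p$ and $q$,
$$W_2^2\Big(\sum_ip_i\delta_{x_i},\sum_jq_j\delta_{y_j}\Big)=\langle a,p\rangle+\langle b,q\rangle+d^{-1/2}\,T(p,q).\tag{11}$$
Here $T$ is the transport cost for $\|x_i-x_j\|_w^2$. The homothety that places the $x_i$ in $B$ preserves the form of (11).

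Take one point per patch, and let $p=q$ be uniform, so that $T(p,q)=0$. The empirical vector $\hat p$ charges at most half of the indices. In expectation, $\hat q$ puts at least half of its mass on the others. Thus $\mathbb E\,T(\hat p,\hat q)\ge\varepsilon/128$.

The linear terms in (11) are unbiased. So the bias of the plug-in estimator is $\gtrsim n^{-1/\alpha}$.

**Lower bound for all estimators.** As in [21, 18], we reduce the problem to estimating an $\ell_1$ distance. In each patch, take the two points of Lemma 7(3). Let $q$ be uniform on the $2N$ indices. For $\tau\in[-1,1]^N$, let $p_\tau$ give the two points of patch $i$ the masses $(1\pm\tau_i)/(2N)$.

Any mass that moves pays at least $\varepsilon/256$ per unit, with equality inside a patch. Therefore
$$T(p_\tau,q)=\frac{\varepsilon}{512N}\sum_i|\tau_i| .$$

Let $L=\lceil\log n\rceil$. There are two probability measures on $[-1,1]$ with the same moments up to order $L$, whose first absolute moments differ by at least $c/L$. This is the dual form of Bernstein's theorem on the polynomial approximation of $|x|$, as used in [16]. Draw the $\tau_i$ independently from one measure or from the other.

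The numbers of observations in the patches have a law that does not depend on $\tau$. With probability at least $1-n/(L+1)!=1-o(1)$, they are all at most $L$. On this event, the likelihood is a product of polynomials of degree at most $L$ in the separate $\tau_i$. So the two mixture laws of the sample agree on this event, and their total variation distance is $o(1)$.

By (11), the means of $W_2^2$ under the two priors differ by $\gtrsim\varepsilon/L$. Under each prior, its standard deviation is $O(N^{-1/2})$. This is $o(\varepsilon/L)$, because $\alpha>2$.

An estimator whose worst-case mean error were a sufficiently small multiple of $\varepsilon/L$ would thus distinguish the two mixtures, which is impossible. The minimax error is therefore $\gtrsim n^{-1/\alpha}/\log n$. ∎
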